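# Single Parity-Check Product Codes With Growing Component Lengths Achieve Capacity on Binary Memoryless Symmetric Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We prove that multidimensional single parity-check (SPC) product codes achieve the capacity of every binary memoryless symmetric channel under optimal bitwise decoding, provided that their shortest component length tends to infinity. This condition is also necessary. When the component lengths are equal and tend to infinity, the maximum-likelihood (ML) word error probability vanishes as well, at any fixed gap to capacity. For these codes on the binary symmetric and Gaussian channels, we determine that probability up to a factor $1+o(1)$: it is the contribution of the minimum-weight codewords. In the same setting, linear programming (LP) decoding fails at every fixed noise level. Finally, for any fixed rate below capacity, suitably chosen unequal component lengths allow reliable decoding with $O(N\log N)$ operations at block length $N$. The main tool is the entropy form of the polynomial Freiman–Ruzsa theorem.**

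***Index Terms*—Channel capacity, linear programming (LP) decoding, maximum-likelihood (ML) decoding, polynomial Freiman–Ruzsa theorem, single parity-check (SPC) product code.**

## I. Introduction

An SPC product code consists of the multidimensional binary arrays in which every axis-parallel line has even weight. It is the simplest case of the construction by which Elias [1] obtained vanishing error probability at a positive rate. These codes perform well in simulations [2], and their error probability can be made to vanish within 2 dB of the capacity of the Gaussian channel [3].

Yang, Wang, and Feldman [4] studied them under the LP decoder of [5]. They showed that the pseudodistance equals the minimum distance, and that LP decoding of a fixed code approaches ML decoding at high signal-to-noise ratio (SNR). This leaves open how good ML decoding of long SPC product codes is at a fixed SNR, and whether LP decoding keeps up with it.

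Several related results are known. Successive cancellation decoding of these codes is analyzed in [6], where it is noted that their frozen bits stand in the way of reaching capacity with that decoder. On the binary erasure channel (BEC), the symmetry criterion of [7] gives vanishing bit erasure probability below capacity. Other product codes achieve capacity on the BEC [8] or have Reed–Muller components [9].

For general binary memoryless symmetric (BMS) channels, the proofs for Reed–Muller codes in [10]–[12] use projections that have nearly the rate of the code and overlap little. The corresponding projections of an SPC product code are subarrays that retain most directions. Any two of these through a given bit share most of its parity checks, so those proofs do not carry over directly.

This paper makes three contributions.

First, we show that SPC product codes achieve capacity on every BMS channel. Suppose that all component lengths are at least $m$ and that the rate is at least $\Delta$ below capacity. For large $m$, the optimal bit error probability is then at most $2^{-2^{cm}}$, where $c>0$ depends only on $\Delta$. For equal lengths, the word error probability also vanishes (Theorem 10). Growth of the shortest length is necessary (Corollary 11).

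Second, for equal and growing lengths and any fixed gap to capacity, we find the exact asymptotic ML word error probability on the binary symmetric channel (BSC) and the binary-input additive white Gaussian noise (BIAWGN) channel (Theorem 13). For $d$ components of length $m$ and noise variance $\sigma^2$, it is

$$(1+o(1))\binom m2^{d}\,Q\!\left(2^{d/2}/\sigma\right),$$

where $Q$ is the Gaussian tail function. The LP word error probability of the same codes tends to one.

Third, for each BMS channel and each rate below its capacity, we give SPC product codes with unequal lengths that can be decoded reliably with $O(N\log N)$ operations (Theorem 15).

Our main tool is a theorem of Gowers, Green, Manners, and Tao [13]. The idea of combining it with code symmetry is due to Abbe, Sandon, Shashkov, and Viazovska [14], who applied it to the layers of Reed–Muller codes. Here we use the fact that one long parity check adds many independent codewords, so the theorem can be applied repeatedly within a single step of the product construction.

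Section II computes the mutual information of the codes. Section III treats their error probability, and Section IV gives the fast decoder. Section V concludes the paper.

## II. Mutual Information of SPC Product Codes

Let $W$ be a BMS channel with capacity $C$. Entropies are in bits, and $[n]=\{1,\dots,n\}$. Fix component lengths $n_1,\dots,n_d\ge2$. For $D\subseteq[d]$, let $\mathcal C_D$ be the tensor product of the even-weight codes of lengths $n_a$, $a\in D$, with $\mathcal C_\emptyset=\mathbb F_2$. Its length and rate are

$$N_D=\prod_{a\in D}n_a,\qquad R_D=\prod_{a\in D}\Big(1-\frac1{n_a}\Big).$$

We abbreviate the subscript $[j]$ to $j$, and omit it for $j=d$. When all lengths equal $m$, we call $\mathcal C$ the $(m,d)$ code. For disjoint $D$ and $T$,

$$\sum_{a\in D}\frac1{n_a}\le\ln\frac1{R_D},\qquad R_D-R_{D\cup T}\le\sum_{a\in T}\frac1{n_a}.\tag{1}$$

We use the following standard facts.

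- A word of $\mathcal C_{D\cup\{a\}}$ is a list of $n_a$ words of $\mathcal C_D$, called *slices*, whose sum is zero. Each slice of a uniform codeword is uniform.
- The code $\mathcal C_D$ is spanned by the *boxes* $\bigotimes_{a\in D}(\mathbf e_{i_a}+\mathbf e_{j_a})$, where $i_a\ne j_a$ and the $\mathbf e_i$ are unit vectors.
- The group $G_D$ that permutes the indices separately in each direction preserves $\mathcal C_D$. It is transitive on positions and on boxes.
- Let $X$ be uniform on a coset of a linear code, let $Y$ be its channel output, and let $f$ be linear. By channel symmetry, $H(f(X)\mid Y)$ does not depend on the coset.

### A. Basic Idea

Let $U_1,U_2,\dots$ be independent uniform words of $\mathcal C_D$, with channel outputs $Y_1,Y_2,\dots$. Write $S_t=U_1+\dots+U_t$ and $Y^t=(Y_1,\dots,Y_t)$. Define

$$s_t(D)=\frac{H(S_t\mid Y^t)}{N_D},\qquad h_D=s_1(D).$$

The mutual information per bit of $\mathcal C_D$ is $R_D-h_D$. It equals $C$ for $D=\emptyset$.

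**Proposition 1:** Let $a\notin D$, $D'=D\cup\{a\}$, and $t=n_a$. Then

$$h_{D'}=h_D-\frac{s_t(D)}t,\tag{2}$$

$$R_{D'}-h_{D'}=R_D-h_D-\frac{R_D-s_t(D)}t.\tag{3}$$

In particular, neither $h_D$ nor $R_D-h_D$ increases when a direction is added.

*Proof:* By the chain rule,

$$tN_Dh_D=H(S_t\mid Y^t)+H(U_1,\dots,U_t\mid S_t,Y^t).$$

Given $S_t$, the list $(U_1,\dots,U_t)$ is uniform on a coset of $\mathcal C_{D'}$. The last term is therefore $tN_Dh_{D'}$, which proves (2). Equation (3) follows from $R_{D'}=R_D-R_D/t$. Finally, $0\le s_t(D)\le R_D$. □

By (3), a new direction costs almost no mutual information if $S_t$ is almost uniform given the outputs. We will show that this holds for large $t$ unless $h_D$ is already small. Thus the mutual information per bit stays near $C$ until the codeword is nearly determined.

### B. Growth of Entropy Under Addition

For distributions $P,P'$ on a finite vector space over $\mathbb F_2$, the Ruzsa distance is

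$$\rho(P,P')=H(P*P')-\tfrac12H(P)-\tfrac12H(P'),$$

where $*$ denotes convolution. It is nonnegative and symmetric, and it satisfies the triangle inequality [13]. Let $P_V$ be the uniform distribution on a subspace $V$.

**Theorem 2 ([13, Th. 1.8]):** For any $P,P'$, there is a subspace $V$ such that $\rho(P,P_V)+\rho(P',P_V)\le11\rho(P,P')$.

We need a version with side information, as in [14], in which the subspace is also invariant. Submodularity provides the invariance at no loss.

**Proposition 3:** Let a group $G$ act linearly on a finite $\mathbb F_2$-space $A$, and suppose that every proper invariant subspace lies in a subspace $B$. Let $U$ be an $A$-valued random variable with side information $Y$, such that

$$H(U\bmod gV\mid Y)=H(U\bmod V\mid Y)$$

for all $g\in G$ and all subspaces $V$. If $(U',Y')$ is an independent copy of $(U,Y)$, then

$$H(U+U'\mid Y,Y')-H(U\mid Y)\ge\frac1{24}\min\{\dim A-H(U\mid Y),\ H(U\bmod B\mid Y)\}.$$

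*Proof:* Call the left side $\delta$, and let $P_y$ be the law of $U$ given $Y=y$. Then $\delta=\mathbb E\,\rho(P_Y,P_{Y'})$. Choose $y_0$ with $\mathbb E\,\rho(P_Y,P_{y_0})\le\delta$, and then $y_1$ with $\rho(P_{y_1},P_{y_0})\le\delta$. Theorem 2 and the triangle inequality give a subspace $V_0$ with $\mathbb E\,\rho(P_Y,P_{V_0})\le12\delta$. Hence the function

$$\Phi(V)=2\,\mathbb E\,\rho(P_Y,P_V)=2H(U\bmod V\mid Y)+\dim V-H(U\mid Y)$$

has minimum at most $24\delta$.

The pair $(U\bmod V_1,\,U\bmod V_2)$ determines $U\bmod(V_1\cap V_2)$, and each of its members determines $U\bmod(V_1+V_2)$. Submodularity of entropy and the dimension formula therefore give

$$\Phi(V_1+V_2)+\Phi(V_1\cap V_2)\le\Phi(V_1)+\Phi(V_2).$$

So a sum of minimizers is a minimizer, and there is a unique largest minimizer $V$. Since $G$ preserves $\Phi$, this subspace is invariant.

If $V=A$, then $\Phi(V)=\dim A-H(U\mid Y)$. Otherwise $V\subseteq B$. Since $H(U\mid Y)\le H(U\bmod V\mid Y)+\dim V$, we then have

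$$\Phi(V)\ge H(U\bmod V\mid Y)\ge H(U\bmod B\mid Y).\qquad\square$$

### C. Invariant Subcodes

Let $\mathcal B_D=\mathcal C_D\cap\mathcal C_D^\perp$. This subcode is zero when all lengths are odd, but it can have positive rate when they are even. The next proof is an instance of the argument for James's submodule theorem [15].

**Proposition 4:** Every proper $G_D$-invariant subcode of $\mathcal C_D$ lies in $\mathcal B_D$. If all lengths are at least $3$, then $\dim(\mathcal C_D/\mathcal B_D)\ge R_D^3N_D$.

*Proof:* Take a box $\mathbf b=\bigotimes_a(\mathbf e_{i_a}+\mathbf e_{j_a})$, and let $\pi_a$ exchange $i_a$ and $j_a$ in direction $a$. In one dimension, $(1+\pi_a)\mathbf x=(x_{i_a}+x_{j_a})(\mathbf e_{i_a}+\mathbf e_{j_a})$. Taking tensor products gives

$$\prod_{a\in D}(1+\pi_a)\,\mathbf x=\langle\mathbf x,\mathbf b\rangle\,\mathbf b.$$

If an invariant subcode contains some $\mathbf x\notin\mathcal B_D$, then $\langle\mathbf x,\mathbf b\rangle=1$ for some box. The subcode contains this box, hence every box, and so it equals $\mathcal C_D$.

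The dimension of the quotient is the rank of a Gram matrix of $\mathcal C_D$. This rank is multiplicative under tensor products. For one component it is at least $n_a-2$, because the dual has dimension one. Finally, $1-2/n\ge(1-1/n)^3$ for $n\ge3$. □

Define

$$\bar s_t(D)=\frac{H(S_t\bmod\mathcal B_D\mid Y^t)}{N_D},\qquad\bar h_D=\bar s_1(D).$$

The next proposition shows that the uncertainty about a codeword cannot be confined to $\mathcal B_D$.

**Proposition 5:** We have $\bar h_D\ge R_Dh_D-2\sum_{a\in D}n_a^{-2}$.

*Proof:* Let $\tau_D(\mathbf x)$ be the list of inner products of $\mathbf x$ with all words of $\mathcal C_D$. For a codeword, knowing $\tau_D(\mathbf x)$ is equivalent to knowing $\mathbf x\bmod\mathcal B_D$.

Fix $a\in D$, and put $F=D\setminus\{a\}$ and $t=n_a$. Let $U_1,\dots,U_t$ be independent uniform words of $\mathcal C_F$, with sum $S_t$. The list $\tau_D(U_1,\dots,U_t)$ determines every $\tau_F(U_1)+\tau_F(U_i)$. Consequently,

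$$\begin{aligned}tN_F\bar h_F&=H(\tau_F(U_1),\dots,\tau_F(U_t)\mid Y^t)\\&\le H(S_t)+H(\tau_F(U_1))+H(\tau_D(U_1,\dots,U_t)\mid S_t,Y^t)\\&\le2N_F+tN_F\bar h_D,\end{aligned}$$

where the last step uses coset symmetry. Iterating gives, for $T\subseteq D$,

$$\bar h_{D\setminus T}\le\bar h_D+2\sum_{a\in T}\frac1{n_a}.\tag{4}$$

Now let $X$ be uniform on $\mathcal C_D$. Let $X^T$ be the subarray obtained by setting the indices in the directions of $T$ to $1$. It is uniform on $\mathcal C_{D\setminus T}$.

The even-weight code and $\mathbf e_1$ together span $\mathbb F_2^{n_a}$. Hence the spaces $\mathbf e_1^{\otimes T}\otimes\mathcal C_{D\setminus T}$ span all arrays, and the lists $\tau_{D\setminus T}(X^T)$, $T\subseteq D$, determine $X$. Subadditivity of entropy and (4) give

$$h_D\le\sum_{T\subseteq D}\frac{\bar h_{D\setminus T}}{N_T}\le\prod_{a\in D}\Big(1+\frac1{n_a}\Big)\Big(\bar h_D+2\sum_{a\in D}\frac1{n_a(n_a+1)}\Big).$$

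The product is at most $1/R_D$. □

### D. Computation of the Mutual Information

Put $\gamma=1/40$. Fix $r\in(0,1)$ and write $\lambda=\ln(1/r)$. If $R_D\ge r$ and all lengths are at least $m$, then (1) and Proposition 5 give

$$\bar h_D\ge rh_D-2\lambda/m.\tag{5}$$

**Proposition 6:** Suppose that $R_D\ge r$, all lengths in $D$ are at least $m$, and $t\ge m$. If $m$ is sufficiently large in terms of $r$, then:

1. $s_t(D)\ge\min\{m^\gamma\bar h_D,\ r^3/2\}$;
2. if $\bar h_D\ge m^{-\gamma}$, then $s_t(D)\ge R_D-m^{-\gamma}$.

*Proof:* We omit the argument $D$. Conditioning on the last summand shows that $s_k$ and $\bar s_k$ are nondecreasing in $k$. Also, $s_k\ge\bar s_k$.

Applying one element of $G_D$ to all inputs and outputs preserves their joint law. Thus Proposition 3 applies to $S_k$, with $A=\mathcal C_D$ and $B=\mathcal B_D$. It also applies to $S_k\bmod\mathcal B_D$, with $A=\mathcal C_D/\mathcal B_D$ and $B=0$. The hypotheses on subspaces follow from Proposition 4. We obtain

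$$s_{2k}-s_k\ge\tfrac1{24}\min\{R_D-s_k,\ \bar s_k\},\tag{6}$$

$$\bar s_{2k}-\bar s_k\ge\tfrac1{24}\min\{r^3-\bar s_k,\ \bar s_k\}.\tag{7}$$

Let $j=\lfloor\frac12\log_2m\rfloor$. Since $\frac12\log_2(25/24)>\gamma$, we have $(25/24)^j\ge m^\gamma$ for large $m$. By (7), each doubling multiplies $\bar s_k$ by at least $25/24$ until it reaches $r^3/2$. Hence $\bar s_{2^j}\ge\min\{m^\gamma\bar h_D,r^3/2\}$, which proves part 1.

Under the hypothesis of part 2, $\bar s_k\ge r^3/2$ for all $k\ge2^j$. Apply (6) for $j$ further doublings. Each one either raises $s_k$ by at least $r^3/48$ or multiplies $R_D-s_k$ by at most $23/24$. The first alternative occurs at most $48/r^3$ times. Since $4^j\le t$,

$$R_D-s_t\le(23/24)^{j-48/r^3}\le m^{-\gamma}$$

for large $m$. □

**Theorem 7:** For each $r\in(0,1)$, there is a constant $K_1$ with the following property. Let $X$ be uniform on an SPC product code of rate $R\ge r$ whose component lengths are at least $m$. On every BMS channel,

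$$\min\{R,C\}-K_1m^{-\gamma}\le\frac{I(X;Y)}N\le\min\{R,C\}.$$

*Proof:* The upper bound is standard. For the lower bound, we may assume that $m$ is large by increasing $K_1$.

If $\bar h_j<m^{-\gamma}$ for some $j<d$, then (5) gives $h_d\le h_j\le(m^{-\gamma}+2\lambda/m)/r$. So $R-h_d\ge R-K_1m^{-\gamma}$.

Otherwise, part 2 of Proposition 6 applies at every step. Summing (3) and using (1) gives $R-h_d\ge C-\lambda m^{-\gamma}$. □

## III. Error Probability Below Capacity

Let $p_j$ be the bit error probability of $\mathcal C_j$ under bitwise maximum *a posteriori* (MAP) decoding. Let $P_{\rm b}=p_d$, and let $P_{\rm w}$ be the ML word error probability of $\mathcal C$. Ties are broken uniformly at random. By symmetry, these quantities do not depend on the transmitted word, and $p_j$ does not depend on the position. Optimality of the decoders gives $p_{j+1}\le p_j$ and $P_{\rm w}\le NP_{\rm b}$.

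### A. Bit and Word Error Probability

We first bring the bit error probability down to order $1/m$, where individual parity checks become informative.

**Proposition 8:** For each $\epsilon\in(0,1)$, there is a constant $K_2$ such that $P_{\rm b}\le K_2/m$ whenever all lengths are at least $m$ and $\epsilon/2\le R\le C-2\epsilon$.

*Proof:* Put $r=\epsilon/2$. We may assume that $m$ is large. Let $W'$ be $W$ followed by an erasure with probability $\epsilon/C$, so that its capacity is $C-\epsilon$. In this proof, $h_i$, $\bar h_i$, and $s_t$ refer to $W'$.

Let $j$ be the first index with $R_j\le C-\epsilon$. Each direction lowers the rate by at most $1/m$, so (1) gives $\sum_{a>j}1/n_a\ge\epsilon/2$. By Theorem 7 and monotonicity, $h_i\le K_1m^{-\gamma}$ for $i\ge j$.

Suppose that $h_d>4\lambda/(rm)$. Then (5) gives $\bar h_i\ge rh_i/2$ for all $i$. Put $\kappa=\min\{r/2,\ r^3/(2K_1)\}$. For $j\le i<d$, part 1 of Proposition 6 gives $s_{n_{i+1}}([i])\ge\kappa m^\gamma h_i$. By (2),

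$$h_d\le\exp(-\kappa m^\gamma\epsilon/2),$$

which is a contradiction for large $m$. Hence $h_d\le4\lambda/(rm)$.

Let $Y$ be the output of $W$, and let $E$ be the set of additional erasures. Then

$$Nh_d=H(X\mid Y_{E^c},E)\ge I(X;Y_E\mid Y_{E^c},E).$$

For fixed $E$, the chain rule expands the right side into $|E|$ terms of the form $I(X_i;Y_i\mid Y_F)$, with $i\notin F$. By concavity, the mutual information of $W$ with a Bernoulli($q$) input is at least $2C\min\{q,1-q\}$. Each term is therefore at least $2C$ times the MAP error probability of $X_i$ given $Y_F$, and hence at least $2CP_{\rm b}$. Since $\mathbb E|E|=\epsilon N/C$, we obtain $h_d\ge2\epsilon P_{\rm b}$. □

Further directions reduce the error by majority logic [16], applied in stages in the manner of [1].

**Proposition 9:** Suppose that a decoder for $\mathcal C_D$ has error probability at most $p\le1/2$ for every position and every transmitted word. Add $k$ directions of lengths at most $L$. The resulting code has a decoder for which the corresponding error probability is at most

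$$\exp\big(-k(1-2p)^{2L}/2\big).$$

For $k=3$, it is also at most $3L^2p^2$.

*Proof:* Decode each copy of $\mathcal C_D$ separately. For a given position, each new direction supplies a vote, namely the sum of the estimates of the other bits on its line. Output the majority vote.

All estimates used come from distinct copies, so their errors are independent given the transmitted word. Each vote is wrong with probability at most $(1-(1-2p)^L)/2\le Lp$. Hoeffding's inequality gives the first bound. A union bound over pairs of votes gives the second. □

We can now prove the main theorem.

**Theorem 10:** For every $\Delta>0$, there are $c>0$ and $m_0$ such that the following holds on every BMS channel. Any SPC product code with rate $R\le C-\Delta$ and all component lengths at least $m\ge m_0$ satisfies

$$P_{\rm b}\le2^{-2^{cm}},\qquad P_{\rm w}\le N\,2^{-2^{cm}}.$$

For the $(m,d)$ code, these bounds also hold with $cd$ in place of $cm$. In particular, its word error probability tends to zero as $m\to\infty$.

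*Proof:* Order the lengths so that $n_1\ge\dots\ge n_d$, and put $\epsilon=\Delta/4$. Let $u$ and $v$ be the first indices with $R_u\le C-2\epsilon$ and $R_v\le C-3\epsilon$, respectively. For large $m$, we have $R_u\ge R_v\ge\epsilon/2$, and both $R_u-R_v$ and $R_v-R$ are at least $\epsilon/2$. By (1),

$$v-u\ge\epsilon n_v/2,\qquad d-v\ge\epsilon m/2.\tag{8}$$

Proposition 8, applied to $\mathcal C_u$, gives $p_u\le K_2/n_u$. Thus $(1-2p_u)^{n_u}\ge e^{-4K_2}$ for large $m$. Proposition 9 with $k=v-u$ and $L=n_u$ now gives

$$p_v\le\exp\big(-\epsilon e^{-8K_2}n_v/4\big).$$

Hence $3n_v^2p_v\le1/2$ for large $m$.

Add the remaining directions three at a time, taking $L=n_v$. For $j\ge v$, Proposition 9 gives $3n_v^2p_{j+3}\le(3n_v^2p_j)^2$. Therefore

$$P_{\rm b}\le2^{-2^{\lfloor(d-v)/3\rfloor}},$$

and (8) proves the first assertion.

For equal lengths, (1) gives $v\le m\ln(2/\epsilon)$. Together with (8), this shows that $d-v$ is at least a constant fraction of $d$. Finally, $1-d/m\le R\le1-\Delta$ implies $m\le d/\Delta$. So $d\to\infty$ and $\log N=O(d\log d)$, which proves the last assertion. □

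The condition on the lengths cannot be removed. The reason is the one behind Gallager's bound for checks of bounded weight [17].

**Corollary 11:** Consider a sequence of SPC product codes whose rates tend to $R_*\in(0,1)$. Its bit error probability tends to zero on every BMS channel with $C>R_*$ if and only if its shortest component length tends to infinity.

*Proof:* Sufficiency follows from Theorem 10. Conversely, suppose that a fixed length $m$ occurs along a subsequence, and add that direction first. On the BEC of capacity $C$, we have $s_m(\emptyset)=1-C^m$. Proposition 1 gives

$$R-h_d\le C-C^m/m.$$

Choose $C>R_*$ with $C-C^m/m<R_*$. Then $h_d$ is bounded away from zero along the subsequence. By Fano's inequality, so is $P_{\rm b}$. □

### B. Distance Properties and the Exact Word Error Probability

The $(m,d)$ code has minimum distance $\ell=2^d$ and has $A_{\min}=\binom m2^d$ boxes. We show that the boxes account for almost all decoding errors at any fixed gap to capacity.

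**Proposition 12:** Let $\mathbf c$ be a nonzero codeword of weight $L2^d$. Then $L\ge1$, and $\mathbf c$ is a sum of at most $L^2$ boxes. If $L<3/2$, then $\mathbf c$ is a box.

*Proof:* We use induction on $d$, the case $d=0$ being immediate. Let the nonzero slices be $\mathbf c_1,\dots,\mathbf c_k$, at indices $i_1,\dots,i_k$. Write their weights as $L_j2^{d-1}$, with $L_k$ the largest. Then $k\ge2$, each $L_j\ge1$, and $\sum_jL_j=2L$. Thus $L\ge1$.

If $L<3/2$, there are exactly two nonzero slices, and they are equal. They are boxes by induction, and so is $\mathbf c$.

In general, $\mathbf c=\sum_{j<k}\mathbf c_j\otimes(\mathbf e_{i_j}+\mathbf e_{i_k})$. The number of boxes needed is at most

$$\sum_{j<k}L_j^2\le L_k(2L-L_k)\le L^2.\qquad\square$$

Assume that the zero word is sent. Let $\nu_i=\ln\big(W(y_i|0)/W(y_i|1)\big)$, and define the cost of a word by $\nu(\mathbf c)=\sum_i\nu_ic_i$. For a word of weight $w$, the pairwise error probability is

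$$P_2(w)=\Pr[\nu(\mathbf c)<0]+\tfrac12\Pr[\nu(\mathbf c)=0].$$

On the BIAWGN channel with inputs $\pm1$ and noise variance $\sigma^2$, it equals $Q(\sqrt w/\sigma)$.

**Theorem 13:** Fix $\Delta>0$, and fix either a BSC with crossover probability in $(0,1/2)$ or a BIAWGN channel with $\sigma>0$. For $(m,d)$ codes with $m\to\infty$ and $R\le C-\Delta$,

$$P_{\rm w}=(1+o(1))\binom m2^dP_2(2^d).$$

*Proof:* Let $M(s)=\mathbb Ee^{-s\nu_1}$ and $Z=M(1/2)\in(0,1)$. The function $\ln M$ is strictly convex, with $M(0)=1$ and $M(s)=M(1-s)$. A word of weight $w$ has nonpositive cost with probability at most $Z^w$. By Cramér's theorem, $P_2(\ell)=Z^{(1+o(1))\ell}$. Also, $\ln A_{\min}=O(d\log d)$. Thus any term bounded by $e^{o(\ell)}Z^{(1+\alpha)\ell}$, with $\alpha>0$ fixed, is negligible. We consider three ranges of weights.

*Weights above $d\ell$.* Let $\mathcal H$ be the set of these codewords, which we may assume is nonempty. Following the idea of Tillich and Zémor [18], we compare with a slightly worse channel $W'$ of the same family, with capacity at least $C-\Delta/2$. By Theorem 10, the word error probability on $W'$ tends to zero.

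We use two standard concentration inequalities [19]. Let $F$ be $\beta$-Lipschitz in the Euclidean norm. Suppose either that $\mathbf z$ is standard Gaussian, or that $F$ is convex and $\mathbf z$ has independent entries in $\{0,1\}$. If $\mu$ is a median of $F(\mathbf z)$, then

$$\Pr[F(\mathbf z)\ge\mu+t]\le4e^{-t^2/(4\beta^2)},\qquad t>0.\tag{9}$$

We apply this to the convex function

$$F(\mathbf z)=\max_{\mathbf c\in\mathcal H}\frac{\sum_iz_ic_i}{\operatorname{wt}(\mathbf c)},$$

for which $\beta=(d\ell)^{-1/2}$.

On the Gaussian channel, write $y_i=1-\sigma z_i$. Some word of $\mathcal H$ has nonpositive cost exactly when $F\ge1/\sigma$. Reliability on $W'$, whose noise level is $\sigma'>\sigma$, shows that $\mu\le1/\sigma'$ for large $m$.

On the BSC, let $\mathbf z$ be the error pattern, so that the event in question is $F\ge1/2$. Obtain the errors of $W'$ by changing each zero of $\mathbf z$ to one with a small fixed probability $\eta$. Suppose that $F(\mathbf z)\ge1/2-\eta/4$. On a maximizing word, the expected fraction of errors after this change is at least $1/2+\eta/4$. By Hoeffding's inequality, ML decoding on $W'$ then fails with probability $1-o(1)$. Hence $\mu\le1/2-\eta/4$ for large $m$.

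In both cases, (9) bounds the probability that some word of $\mathcal H$ has nonpositive cost by $e^{-\Omega(d\ell)}$. This is negligible.

*Weights from $3\ell/2$ to $d\ell$.* By Proposition 12, there are at most $(A_{\min}+1)^{d^2}=e^{o(\ell)}$ such words. Their total contribution is at most $e^{o(\ell)}Z^{3\ell/2}$, which is negligible.

*Weights below $3\ell/2$.* The nonzero words in this range are the boxes. The decoder outputs a given box with probability at most $P_2(\ell)$. This completes the upper bound.

For the lower bound, a box of negative cost forces an error, and a box of zero cost causes one with probability at least $1/2$. Hence

$$P_{\rm w}\ge A_{\min}P_2(\ell)-\sum_{\mathbf b\ne\mathbf b'}\Pr[\nu(\mathbf b)\le0,\ \nu(\mathbf b')\le0].$$

Two distinct boxes share $k\le\ell/2$ positions. The corresponding term is at most

$$\mathbb Ee^{-(\nu(\mathbf b)+\nu(\mathbf b'))/3}=M(1/3)^{2(\ell-k)}M(2/3)^k\le M(1/3)^{3\ell/2}.$$

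Strict convexity gives $M(1/3)<Z^{2/3}$. The sum has $e^{o(\ell)}$ terms, so it is negligible. □

LP decoding behaves very differently. The next proposition applies an argument of Vontobel and Koetter [20] for checks of large weight.

**Proposition 14:** Under the assumptions of Theorem 13, the LP word error probability tends to one. This remains true if every dual codeword is used as a parity check.

*Proof:* Take a nonempty set of fewer than $m$ positions. In each direction, some index is used by none of them. These unused indices and one position of the set define a box that meets the set exactly once. Hence every nonzero dual codeword has weight at least $m$.

Set $f_i=1/2$ if $\nu_i<0$, and $f_i=1/(2(m-1))$ otherwise. For a check with support $J$, the LP constraints [5] are

$$\sum_{i\in S}f_i-\sum_{i\in J\setminus S}f_i\le|S|-1,\qquad S\subseteq J,\quad|S|\text{ odd}.$$

They hold for $|S|=1$ because $|J|\ge m$, and for $|S|\ge3$ because $f_i\le1/2$. By the law of large numbers, $N^{-1}\sum_i\nu_if_i$ tends in probability to $\frac12\mathbb E\min\{\nu_1,0\}<0$. So, with probability tending to one, the transmitted word is not optimal. □

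This is consistent with [4], where the code is fixed and the SNR grows. Here the SNR is fixed and the code grows.

## IV. Fast Decoding With Unequal Component Lengths

In the proof of Theorem 10, only the first group of directions requires MAP decoding. We now keep that group fixed and let the later lengths grow, as in Elias's construction [1].

Start with an $(m,d_0)$ code. For $i=1,\dots,k$, append three directions of length $L_i=mi^2$. The resulting SPC product code is decoded as follows.

**Algorithm (Staged decoding)**

1. Apply bitwise MAP decoding to each copy of the $(m,d_0)$ code.
2. For $i=1,\dots,k$, compute the parities of all lines in the three directions of stage $i$. Then simultaneously flip every bit that lies on at least two odd lines among these three.
3. Output the resulting array.

**Theorem 15:** Fix a BMS channel and a rate $R_*\in(0,C)$. There are $m$ and $d_0$ such that, for every $k$, the code above has rate at least $R_*$ and the algorithm has word error probability at most $N2^{-2^k}$. As $k\to\infty$, this bound is $\exp(-N^{\Omega(1/\log\log N)})$, and the algorithm uses $O(N\log N)$ arithmetic operations. The implied constants depend on $C$ and $R_*$.

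*Proof:* Put $\Delta=(C-R_*)/2$. Let $d_0$ be the least integer with $(1-1/m)^{d_0}\le C-\Delta$. By (1), the final rate is at least

$$C-\Delta-\frac1m-\sum_{i\ge1}\frac3{mi^2}\ge C-\Delta-\frac6m,$$

which is at least $R_*$ for large $m$.

Let $q_i$ be the largest bit error probability after stage $i$, over all positions and transmitted words. By Theorem 10, we can fix $m$ so large that $48m^2q_0\le1/2$. Step 2 is the majority rule of Proposition 9, so $q_i\le3L_i^2q_{i-1}^2$. Since $L_{i+1}\le4L_i$,

$$48L_{i+1}^2q_i\le(48L_i^2q_{i-1})^2.$$

Hence $q_k\le2^{-2^k}$, and a union bound gives the stated word error probability.

Step 1 decodes blocks of fixed size, so it takes $O(N)$ operations. Each of the $k$ later stages also takes $O(N)$ operations. The remaining claims follow from $\log N=\Theta(k\log k)$. □

## V. Conclusion

Parity checks along the lines of an array are enough to achieve the capacity of every BMS channel under optimal bitwise decoding, exactly when the shortest side of the array grows. For equal sides, the word error probability also vanishes. On the BSC and the BIAWGN channel, it is asymptotic to the minimum-weight term of the union bound at any fixed gap to capacity, although LP decoding of the same codes fails.

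These results are asymptotic. The component lengths required by the proof are very large, as is the constant in Theorem 15. We have not found a polynomial-time decoder that reaches capacity when all lengths are equal, and whether one exists is left open.
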